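# Clustering Ensemble on Tractable Search Spaces: A Golden-Ratio Approximation for the Lattice-Metric Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the lattice metric, the majority rule prunes the search space of the median partition problem without losing any median. The remaining space may still be too large to search, and the standard guarantee, obtained by returning the best input partition, is a factor of 2. We give a deterministic polynomial-time algorithm with factor $\varphi=(1+\sqrt5)/2\approx1.618$ for this metric, with no restriction on the number of objects, partitions or clusters. It prunes with a quota below one half, applied to pairs and triples of objects, and then computes one minimum cut. For every quota $q\in(0,1)$, the worst-case factor of this algorithm is exactly $\max\{(1-q)/q,\,1/(1-q)\}$. Its best quota is therefore $1/\varphi^2\approx0.382$. We also prove that the problem has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$, even for three partitions on which the majority prune removes nothing.

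**Keywords:** Clustering ensemble, median partition, lattice metric, quota rule, search space reduction, approximation algorithm.

## 1 Introduction

A clustering ensemble method receives several clusterings of the same data and returns one that represents them all [2]. Let $X$ be a set of $n$ objects, $\mathbb P_X$ the set of its partitions, and $\mathbb P=(P_1,\dots,P_m)$ an ensemble of partitions, with repetitions allowed. Given a dissimilarity $d$, a *median partition* is a solution of

$$\min_{P\in\mathbb P_X} SoD(P),\qquad SoD(P)=\sum_{i=1}^m d(P,P_i).\tag{1}$$

A partition is an *$\alpha$-approximate median* if its $SoD$ is at most $\alpha$ times this minimum.

The problem is best understood for the Mirkin distance. There it is NP-hard [3], APX-hard for three partitions [4], and has a randomized $4/3$-approximation [5]. For any metric, the best input partition is a $(2-2/m)$-approximate median (see [6]). A constant below 2 requires an argument specific to the metric, as in the work of Chakraborty, Das and Krauthgamer on the Ulam metric [7].

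A different line of work makes the search space smaller. Fragment methods contract the objects that no input separates [8]. Vega-Pons and Avesani [1] proposed the much stronger prune that contracts every pair joined by a majority of the inputs. They proved it valid for a family of measures that contains the *lattice metric*

$$\delta(P,Q)=|P|+|Q|-2|P\vee Q|.\tag{2}$$

This classical metric [9, 10] counts the merges and splits needed to turn one partition into another. The majority property of its medians goes back to Leclerc [11], and further order properties of medians in semimodular lattices appear in [12]. The experiments of [1] show very large reductions, but the remaining space is left to exhaustive or heuristic search. That paper ends by asking whether other quotas, such as $2/3$ or $3/4$, offer a better trade-off.

Problem (1) for $\delta$ is also related to hedgegraphs. Viewing each input as a hedge, the one-cluster partition is a median exactly when the weak partition connectivity of [13], before rounding, is at least $m/2$. The complexity of that parameter is studied in [14]. It is a ratio, and estimating it does not by itself give an approximate median. To our knowledge, no polynomial-time factor $2-\varepsilon$, with $\varepsilon>0$ independent of $m$, was known for $\delta$.

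In this paper we prune until the search becomes polynomial, and we determine how much is lost. For the lattice metric we prove the following.

- A $\varphi$-approximate median of any ensemble can be computed deterministically in polynomial time (Corollary 2).
- With quota $q$, our algorithm has worst-case factor exactly
$$R(q)=\max\Big\{\frac{1-q}{q},\ \frac1{1-q}\Big\}$$
(Theorem 2 and Proposition 6). The majority quota gives 2, and the quotas $2/3$ and $3/4$ give 3 and 4.
- For some $\varepsilon>0$, finding a $(1+\varepsilon)$-approximate median is NP-hard, even for three partitions with no majority pair (Theorem 3).

The main step is structural (Theorem 1). Once no pair or triple exceeds the quota, some partition with at most one non-singleton cluster is a good median of the contracted ensemble. The supporting tools are standard: local-ratio accounting [15], threshold rounding, and the reduction of selection problems to minimum cut [16].

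Section 2 collects the facts we need about the partition lattice. Section 3 presents the two prunes and the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Partition Lattice

We write $P\preceq Q$ if every cluster of $P$ lies in a cluster of $Q$. The *join* $P\vee Q$ is the finest partition coarser than both, and $|P|$ is the number of clusters of $P$. The *atom* $P_{xy}$ has $\{x,y\}$ as its only non-singleton cluster.

Let $\gamma(xy)$ be the fraction of the inputs in which $x$ and $y$ share a cluster. The *$q$-quota rule* is the join of the atoms with $\gamma(xy)>q$. The *majority rule* is the case $q=1/2$, and the search space $\mathbb M_X$ of [1] consists of the partitions coarser than it.

We call the clusters of $P\vee Q$ *blocks*. If a block $B$ consists of $a_B$ clusters of $P$, and also of $b_B$ clusters of $Q$, then (2) becomes

$$\delta(P,Q)=\sum_{B\in P\vee Q}(a_B+b_B-2).\tag{3}$$

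The following observation explains our focus on $\delta$. Up to scale, it is the only metric that is *m-atomic*, in the sense of [1], with a single constant.

**Proposition 1.** *Let $d$ be a metric on $\mathbb P_X$ and $c>0$. Suppose that whenever $P_{xy}\npreceq P$, the difference $d(P\vee P_{xy},Q)-d(P,Q)$ is at most $-c$ if $P_{xy}\preceq Q$, and at most $c$ otherwise. Then $d=c\delta$.*

*Proof.* Taking $Q=P$ shows that one merge has length at most $c$. The path from $P$ to $Q$ through $P\vee Q$ then gives $d\le c\delta$.

Conversely, $P$ reaches $P\vee Q$ by $|P|-|P\vee Q|$ joins with atoms below $Q$. Hence $d(P,Q)\ge c(|P|-|P\vee Q|)+d(P\vee Q,Q)$. The same argument applied to the pair $(Q,P\vee Q)$ bounds the last term below by $c(|Q|-|P\vee Q|)$. □

From now on $d=\delta$. The symbol $\mathbb E$ denotes the average over the inputs $Q$ of $\mathbb P$. We put

$$\operatorname{cost}(P)=\mathbb E\,\delta(P,Q)=SoD(P)/m,\qquad \operatorname{opt}(\mathbb P)=\min_P\operatorname{cost}(P).$$

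**Definition 1.** *Let $\emptyset\ne M\subseteq X$. The* restriction *$P_{|M}$ is the partition that $P$ induces on $M$. The* split number *of $M$ in $P$ is $s_P(M)=|P_{|M}|-1$. The* contraction *$P/M$ is obtained by merging all clusters that meet $M$ and replacing $M$ by a single object. Applying these operations to every input gives the ensembles $\mathbb P_{|M}$ and $\mathbb P/M$.*

A partition of the contracted set is *expanded* to a partition of $X$ by putting $M$ back in place of the new object.

**Proposition 2.** *For every nonempty $M\subseteq X$,*

$$\operatorname{opt}(\mathbb P)\ge\operatorname{opt}(\mathbb P/M)+\operatorname{opt}(\mathbb P_{|M}).$$

*Moreover, if a partition has cost $z$ for $\mathbb P/M$, its expansion has cost $z+\mathbb E\,s_Q(M)$ for $\mathbb P$.*

*Proof.* We have $|P/M|=|P|-s_P(M)$ and $(P\vee Q)/M=(P/M)\vee(Q/M)$. Therefore

$$\delta(P,Q)-\delta(P/M,Q/M)=s_P(M)+s_Q(M)-2s_{P\vee Q}(M).\tag{4}$$

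The partition $(P\vee Q)_{|M}$ is coarser than $P_{|M}\vee Q_{|M}$. So the right-hand side of (4) is at least $\delta(P_{|M},Q_{|M})$. Taking $P$ to be a median and averaging over $Q$ proves the inequality.

If $M$ lies in one cluster of $P$, the right-hand side of (4) equals $s_Q(M)$. This proves the second claim. □

## 3 Methods

We reduce the search space twice. Section 3.1 contracts small sets that the inputs often keep together. Section 3.2 restricts the partitions of the remaining objects to a family that a minimum cut can search. Section 3.3 combines the two steps. Their losses are charged to separate parts of the optimum, so the final factor is the larger of the two factors.

### 3.1 Prune of the search space based on a quota for pairs and triples

**Definition 2.** *Let $0<q<1$. A set $M$ of two or three objects is* $q$-heavy *if*

$$\mathbb E\,s_Q(M)<(1-q)(|M|-1).$$

*An ensemble is* $q$-reduced *if it has no $q$-heavy set.*

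A pair is $q$-heavy exactly when $\gamma(xy)>q$, so this definition extends the quota rule to triples.

The *$q$-prune* repeats the following step until the ensemble is $q$-reduced: contract a $q$-heavy pair if there is one, and otherwise contract a $q$-heavy triple. Heaviness is always evaluated in the current ensemble.

**Proposition 3.** *Let $M$ be a $q$-heavy pair, or a $q$-heavy triple that contains no $q$-heavy pair. Then*

$$\mathbb E\,s_Q(M)\le R(q)\operatorname{opt}(\mathbb P_{|M}).$$

*Proof.* Put $z=\mathbb E\,s_Q(M)$. We show that every partition of $M$ costs at least $z/R(q)$ for $\mathbb P_{|M}$.

The one-cluster partition costs $z$, and $R(q)\ge1$. The partition into singletons costs

$$z_0=|M|-1-z>q(|M|-1)>\frac q{1-q}\,z\ge\frac z{R(q)}.$$

It remains to consider an atom $P_{xy}$ when $|M|=3$. Compared with the partition into singletons, it is one step closer to every partition that joins $x$ and $y$, and one step farther from every other partition. Its cost is thus $z_0+1-2\gamma(xy)$, where $\gamma(xy)\le q$. If $q\le1/2$, this is at least $z_0$.

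If $q>1/2$, we use that the atom differs from every input that separates $x$ and $y$. Its cost is then at least $1-\gamma(xy)\ge1-q>z/2$, and $R(q)>2$. □

**Corollary 1.** *Let $\mathbb P'$ be obtained from $\mathbb P$ by the $q$-prune. The expansion of an $R(q)$-approximate median of $\mathbb P'$ is an $R(q)$-approximate median of $\mathbb P$.*

*Proof.* By induction it suffices to undo one contraction, of a set $M$. By Propositions 2 and 3, the expansion costs at most

$$R(q)\operatorname{opt}(\mathbb P/M)+R(q)\operatorname{opt}(\mathbb P_{|M})\le R(q)\operatorname{opt}(\mathbb P).\qquad\square$$

### 3.2 Prune of the search space based on star partitions

In this section $\mathbb P$ is an ensemble of $m$ partitions of a set $Y$.

**Definition 3.** *For $S\subseteq Y$, the* star partition *$T_S$ consists of the singletons of $S$ and, if $S\ne Y$, the cluster $Y\setminus S$. Let $\nu_Q(S)$ be the number of clusters of $Q$ contained in $S$, and put*

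$$h_Q(S)=|S|+|Q|-2\nu_Q(S),\qquad h(S)=\mathbb E\,h_Q(S).$$

**Proposition 4.** *For every $S\subseteq Y$ we have $h(S)-1\le\operatorname{cost}(T_S)\le h(S)$. A set minimizing $h$ can be found by one minimum cut computation in a network with $O(m|Y|)$ arcs.*

*Proof.* If $S\ne Y$, then $|T_S|=|S|+1$ and $|T_S\vee Q|=\nu_Q(S)+1$. Hence $\delta(T_S,Q)=h_Q(S)-1$. If $S=Y$, then $\delta(T_S,Q)=|Y|-|Q|=h_Q(S)$.

For the second claim we use the selection network of [16]. It has a node for each object and a node for each cluster of each input. Its arcs go:

- from the source to each cluster, with capacity 2;
- from each cluster to each of its objects, with infinite capacity;
- from each object to the sink, with capacity $m$.

Among the cuts whose source side contains exactly the objects of $S$, the smallest capacity is

$$m|S|+2\sum_i\big(|P_i|-\nu_{P_i}(S)\big)=m\,h(S)+\sum_i|P_i|.$$

The last sum does not depend on $S$. □

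We now show that a reduced ensemble has a good star partition. Starting from any partition, we break some of its clusters into singletons and merge all the others. A cluster of size $k$ is broken with probability $\theta_k$. A weight $\lambda_k$ brings in the fact that the inputs often split this cluster.

Fix $q$ with $11/30\le q<1$ and put $\rho=q/(1-q)$, so that $1+\rho=1/(1-q)$. The parameters are given in Table 1. In both ranges of $q$ we have $1=\theta_1\ge\theta_2\ge\dots\ge0$.

**Table 1.** The pairs $(\theta_k,\lambda_k)$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|---|
| $\frac{11}{30}\le q\le\frac12$ | $(1,0)$ | $(\frac12,1)$ | $(\frac{2-\rho}6,\frac32)$ | $(\frac{1-\rho}4,2)$ | $(0,\frac32)$ |
| $\frac12<q<1$ | $(1,0)$ | $(\frac12,1)$ | $(0,1)$ | $(0,1)$ | $(0,1)$ |

For a set $C$ of size $k$, define $\sigma_Q(C)\in[0,1]$ as follows. It is $0$ if $k=1$, and $s_Q(C)$ if $k=2$. If $k\ge3$, it is the average of $s_Q(M)/2$ over all triples $M\subseteq C$. Put

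$$\pi_Q(C)=\lambda_k\big(1-(1+\rho)\,\sigma_Q(C)\big).$$

In a $q$-reduced ensemble, $\mathbb E\,\sigma_Q(C)\ge1-q$ whenever $k\ge2$. Since $\lambda_1=0$, such an ensemble satisfies

$$\mathbb E\,\pi_Q(C)\le0\quad\text{for every nonempty }C\subseteq Y.\tag{5}$$

**Proposition 5.** *For every partition $Q$ and every set $C$ of size $k\ge1$,*

$$k\theta_k-(1+\rho)\le\pi_Q(C),\tag{6}$$

$$1+(k-2)\theta_k-(\rho+2\theta_k)\,s_Q(C)\le\pi_Q(C).\tag{7}$$

*Proof.* Write $s=s_Q(C)$ and $\sigma=\sigma_Q(C)$. Since $\sigma\le1$, we always have $\pi_Q(C)\ge-\lambda_k\rho$. For $k\ge3$ we also have $\sigma\le s/2$.

*Case 1: $k=1$.* Here $s=0$, and the inequalities read $-\rho\le0$ and $0\le0$.

*Case 2: $k=2$, or $k\in\{3,4\}$ and $q\le1/2$.* In these entries of the table,

$$\theta_k=\frac{1+\rho}k-\frac\rho2,\qquad\lambda_k=\frac k2 .$$

The left-hand side of (6) equals $-\lambda_k\rho$, so (6) holds. The left-hand side of (7) equals

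$$\frac k2\Big(1-(1+\rho)\,\frac{(k-2)^2+4s}{k^2}\Big).$$

Thus we need $\sigma\le((k-2)^2+4s)/k^2$.

- For $k=2$, both sides equal $s$.
- For $k=3$, the claim is $s/2\le(1+4s)/9$, which holds because $s\le2$.
- For $k=4$, the claim is $\sigma\le(1+s)/4$. It follows from $\sigma\le s/2$ if $s\le1$, and from $\sigma\le1$ if $s=3$. If $s=2$, the parts of $Q_{|C}$ have sizes $2,1,1$. The four triples then have split numbers $1,1,2,2$, so $\sigma=3/4$.

*Case 3: $k\ge5$ and $q\le1/2$.* Since $\rho\le1$, we have $-(1+\rho)\le-\frac32\rho$, which gives (6). After multiplication by $2(1-q)$, inequality (7) becomes

$$3\sigma\le1+(2s-1)q.\tag{8}$$

For a set of five objects, summing the split numbers of its ten triples gives the following values.

| Part sizes | 5 | 4,1 | 3,2 | 3,1,1 | 2,2,1 | 2,1,1,1 | 1,1,1,1,1 |
|---|---|---|---|---|---|---|---|
| Split number | 0 | 1 | 1 | 2 | 2 | 3 | 4 |
| $20\,\sigma$ | 0 | 6 | 9 | 12 | 14 | 17 | 20 |

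Now $\sigma_Q(C)$ is the average of $\sigma_Q(C')$ over the five-element subsets $C'\subseteq C$, and $s_Q(C')\le s$. If $s=0$, then $\sigma=0$ and (8) holds. For $s=1$, $s=2$, $s=3$ and $s\ge4$, the table bounds $\sigma$ by $\frac9{20}$, $\frac{14}{20}$, $\frac{17}{20}$ and $1$. So (8) holds as soon as $q$ is at least $\frac7{20}$, $\frac{11}{30}$, $\frac{31}{100}$ and $\frac27$, respectively. The largest of these numbers is $\frac{11}{30}$.

*Case 4: $k\ge3$ and $q>1/2$.* Inequality (6) follows from $-(1+\rho)\le-\rho$. Inequality (7) is equivalent to $\sigma\le qs$, which follows from $\sigma\le s/2$. □

**Theorem 1.** *Let $11/30\le q<1$ and let $\mathbb P$ be a $q$-reduced ensemble on $Y$. Then*

$$\min_{S\subseteq Y}h(S)\le\frac{\operatorname{opt}(\mathbb P)}{1-q}.$$

*Proof.* Let $P$ be a median. Draw one number $\tau$ uniformly from $[0,1)$, and let $S_\tau$ be the union of the clusters $C\in P$ with $\tau<\theta_{|C|}$.

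Fix an input $Q$. Every cluster of $Q$ lies in one block of $P\vee Q$. Therefore

$$h_Q(S_\tau)=\sum_{B\in P\vee Q}H_B(\tau),\qquad H_B(\tau)=|S_\tau\cap B|+b_B-2\nu_Q(S_\tau\cap B).$$

Consider a block $B$, and write $a=a_B$ and $b=b_B$. Let $C_1,\dots,C_a$ be its clusters in $P$, with sizes $k_1\ge\dots\ge k_a$, and put $\theta=\theta_{k_1}$.

The numbers $\theta_k$ do not increase with $k$. So for $\tau<\theta$ the whole block lies in $S_\tau$, and $\nu_Q(S_\tau\cap B)=b$. For the other values of $\tau$ we use $\nu_Q\ge0$. This gives

$$\int_0^1H_B(\tau)\,d\tau\le\sum_{j=1}^ak_j\theta_{k_j}+b(1-2\theta).$$

Subtracting $(1+\rho)(a+b-2)$ from the right-hand side leaves

$$\Big[1+(k_1-2)\theta-(\rho+2\theta)(b-1)\Big]+\sum_{j=2}^a\Big[k_j\theta_{k_j}-(1+\rho)\Big].$$

Every cluster of $Q$ that meets $C_1$ lies in $B$, so $b-1\ge s_Q(C_1)$. By (7), the first bracket is at most $\pi_Q(C_1)$. By (6), the bracket with index $j\ge2$ is at most $\pi_Q(C_j)$. Summing over the blocks and using (3), we obtain

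$$\int_0^1h_Q(S_\tau)\,d\tau\le(1+\rho)\,\delta(P,Q)+\sum_{C\in P}\pi_Q(C).$$

The set $S_\tau$ does not depend on $Q$. Averaging over the inputs and applying (5) gives

$$\int_0^1h(S_\tau)\,d\tau\le(1+\rho)\operatorname{opt}(\mathbb P).$$

Some value of $\tau$ therefore satisfies the claimed bound. □

### 3.3 Combination of the two prunes

**Algorithm $A_q$.**

1. Apply the $q$-prune, obtaining a $q$-reduced ensemble $\mathbb P'$ on a set $Y$.
2. Find a set $S\subseteq Y$ minimizing $h$ for $\mathbb P'$, by a minimum cut.
3. Return the expansion of $T_S$ to $X$.

The objects of $Y$ stand for subsets of $X$, so the output can have many large clusters. The search space consists of at most $2^{|Y|}$ expanded star partitions. Contraction never lowers the fraction of inputs that join two objects. Hence, for $q\le1/2$, this space is contained in $\mathbb M_X$.

**Theorem 2.** *For every fixed $q\in(0,1)$ and every ensemble, $A_q$ returns an $R(q)$-approximate median under the lattice metric. It uses $O(mn^4)$ elementary operations and one minimum cut computation in a network with $O(mn)$ arcs.*

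*Proof.* If $q\ge11/30$, Proposition 4 and Theorem 1 give

$$\operatorname{cost}(T_S)\le h(S)\le\frac{\operatorname{opt}(\mathbb P')}{1-q}\le R(q)\operatorname{opt}(\mathbb P').$$

If $q<11/30$, then $\mathbb P'$ is also $(11/30)$-reduced. The same argument gives the factor $30/19$, and $30/19<19/11<R(q)$. In both cases Corollary 1 transfers the guarantee to $\mathbb P$.

There are fewer than $n$ contractions. Store each input as an array of cluster labels. One round then examines all pairs and triples in $O(mn^3)$ operations and performs the contraction in $O(mn)$ operations. □

**Corollary 2.** *Under the lattice metric, a $\varphi$-approximate median of any ensemble can be computed deterministically in polynomial time.*

*Proof.* Take $q^*=1/\varphi^2=(3-\sqrt5)/2$. Then $1-q^*=1/\varphi$, and both terms of $R(q^*)$ equal $\varphi$. Each test for heaviness compares a rational number with $\sqrt5$, which can be done exactly by squaring. □

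*Example 1.* Let $X$ consist of $t$ disjoint groups of four objects. A group can be divided into two pairs in three ways. Let $P_i$ use the $i$-th way in every group, for $i=1,2,3$. The partition into groups has cost $t$. It is a median, because any two inputs are at distance $2t$.

Every pair has $\gamma\le1/3$, so a pair rule with quota $q\ge1/3$ contracts nothing. All input clusters are pairs, so $2\nu_Q(S)\le|S|$ and $h(S)\ge2t$. Every star partition of $X$ therefore costs at least $2t-1$.

On the other hand, a triple inside a group has split number 1 in every input, so it is $q^*$-heavy. After it is contracted, it shares a cluster with the fourth object in all three inputs. Thus $A_{q^*}$ contracts every group and returns the median.

## 4 Worst-Case Results and Discussion

We give two lower bounds. Section 4.1 shows that the analysis of $A_q$ is exact for every quota. Section 4.2 shows that, unless $\mathrm P=\mathrm{NP}$, every polynomial-time algorithm loses a constant factor.

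### 4.1 Analysis varying the quota

**Proposition 6.** *For every $q\in(0,1)$, the supremum over all ensembles of the factor attained by $A_q$ is $R(q)$.*

*Proof.* Theorem 2 is the upper bound. We give one family of ensembles for each term of $R(q)$.

The term $(1-q)/q$ matters only for $q<1/2$. Take two objects that are joined in a fraction $p$ of the inputs, where $p$ is rational and $q<p<1/2$. The algorithm contracts them and pays $1-p$, while the optimum is $p$. The ratio tends to $(1-q)/q$ as $p$ decreases to $q$.

For the other term, take a rational $p\in(0,q)$, a large even $N$, and objects $x_1,y_1,\dots,x_N,y_N$. Let $P_0$ have the clusters $\{x_i,y_i\}$. Decompose the complete graph on $\{1,\dots,N\}$ into $N-1$ perfect matchings. For each matching $F$, let $Q_F$ have the clusters $\{x_i,x_j\}$ and $\{y_i,y_j\}$ for $ij\in F$. Choose multiplicities so that $P_0$ makes up a fraction $p$ of the ensemble and the partitions $Q_F$ share the rest equally.

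The pairs of $P_0$ have $\gamma=p$, and all other pairs have $\gamma\le1/(N-1)$. For a triple $M$, the number $2-s_Q(M)$ counts the clusters of $Q$ inside $M$. A triple contains at most one pair of $P_0$, so the average of this number is at most $p+2/(N-1)$. For large $N$ the ensemble is therefore $q$-reduced, and $A_q$ returns a star partition.

All input clusters are pairs, so every star partition costs at least $N-1$, as in Example 1. By (3), $\delta(P_0,Q_F)=N$, and hence $\operatorname{cost}(P_0)=(1-p)N$. Letting $N$ grow and then letting $p$ increase to $q$ gives the ratio $1/(1-q)$. □

These examples have three consequences.

- The quota $q^*=1/\varphi^2$ is the unique best choice for $A_q$.
- The algorithm beats the factor 2 exactly when $1/3<q<1/2$.
- Triples are needed. If only pairs are contracted, the factor is at least 2 for every quota. This follows from Example 1 when $q\ge1/3$, and from the two-object ensemble when $q<1/3$.

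### 4.2 Analysis with three partitions

Let $G=(V,E)$ be a simple graph with a proper coloring $V=V_1\cup V_2\cup V_3$, and let $\alpha(G)$ be its independence number. The objects are $X=\{o\}\cup V\cup E$, where $o$ is a new object. For $i=1,2,3$, the partition $P_i$ has the following clusters:

- the set $\{o\}\cup V_i$;
- for each $v\notin V_i$, the vertex $v$ together with the edges from $v$ to $V_i$;
- a singleton for each edge with no end in $V_i$.

No two objects share a cluster in more than one input. Indeed, suppose that they share a cluster of $P_i$. If the cluster is of the first kind, $i$ is the color of a vertex in the pair. If it is of the second kind, the pair determines $v$ and contains an edge $vw$, and $i$ is the color of $w$. The majority rule is thus the partition into singletons, and $\mathbb M_X=\mathbb P_X$.

Since $\sum_i|P_i|=3+2|V|+|E|$, we can write

$$SoD(P)=2|V|+|E|-g(P),\qquad g(P)=2\sum_{i=1}^3\big(|P\vee P_i|-1\big)-3\big(|P|-1\big).\tag{9}$$

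**Proposition 7.** *The maximum of $g$ is $\alpha(G)$. From any partition $P$, an independent set of size at least $g(P)$ can be computed in polynomial time.*

*Proof.* Let $N_v$ consist of the vertex $v$ and its incident edges. If $v\notin V_i$, then $N_v$ is a union of clusters of $P_i$.

For an independent set $I$, the sets $N_v$ with $v\in I$ are disjoint. Let $P$ consist of these sets and one cluster containing all other objects, including $o$. Then $|P\vee P_i|-1\ge|I\setminus V_i|$, and so $g(P)\ge4|I|-3|I|=|I|$.

Conversely, let $P$ be any partition. Let $U$ be the space of real functions on $X$ that vanish at $o$ and are constant on the clusters of $P$. Let $U_i\subseteq U$ consist of the functions that are also constant on the clusters of $P_i$. Then

$$\dim U=|P|-1,\qquad\dim U_i=|P\vee P_i|-1.$$

Let $\{i,j,k\}=\{1,2,3\}$. The clusters of $P_i\vee P_j$ are the sets $N_v$ with $v\in V_k$, and one further cluster containing $o$. Hence the clusters of $P\vee P_i\vee P_j$ that avoid $o$ have the form $N_Z=\bigcup_{v\in Z}N_v$, for disjoint nonempty sets $Z\subseteq V_k$. We call these sets $Z$ the *groups* of color $k$. Their number is $z_k=\dim(U_i\cap U_j)$.

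Call two groups *adjacent* if an edge of $G$ joins them. Let $e_{ij}$ be the number of adjacent pairs of groups with colors $i$ and $j$. For such a pair $Z,Z'$, the set $N_Z\cap N_{Z'}$ consists of the edges between $Z$ and $Z'$. It is nonempty, avoids $o$, and is a union of clusters of $P$. Different pairs give disjoint sets. Their indicator functions therefore span a subspace $L\subseteq U$ of dimension $e_{ij}$.

Consider an edge $vw$ with $v\in V_i$ and $w\in V_j$. A function $f\in U_i$ has $f(v)=0$ and $f(vw)=f(w)$. A function $f\in U_j$ has $f(w)=0$ and $f(vw)=f(v)$. So every $f\in U_i+U_j$ satisfies

$$f(vw)=f(v)+f(w).$$

Functions in $L$ are supported on such edges, and in particular vanish on all vertices. It follows that $L\cap(U_i+U_j)=\{0\}$, and thus

$$\dim U\ge\dim U_i+\dim U_j-z_k+e_{ij}.$$

Adding the three inequalities gives

$$g(P)\le(z_1+z_2+z_3)-(e_{12}+e_{13}+e_{23}).$$

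Discard one group from each adjacent pair, and choose one vertex from each remaining group. The chosen vertices are independent in $G$, and there are at least $g(P)$ of them. □

**Theorem 3.** *There is an $\varepsilon>0$ such that finding a $(1+\varepsilon)$-approximate median under the lattice metric is NP-hard. This holds even for three input partitions in which no pair of objects is joined more than once.*

*Proof.* Maximum independent set is APX-hard in cubic graphs [17]. So for some $\eta>0$ it is NP-hard to find an independent set of size at least $(1-\eta)\alpha(G)$ in such a graph. Components equal to $K_4$ can be solved separately. By Brooks' theorem, the rest has a proper 3-coloring, which can be found in polynomial time [18].

For such a graph, $|E|=3|V|/2$ and $\alpha(G)\ge|V|/3$. By (9) and Proposition 7, the minimum $SoD$ is

$$\tfrac72|V|-\alpha(G)\le10\,\alpha(G).$$

A $(1+\varepsilon)$-approximate median $P$ therefore has $g(P)\ge(1-10\varepsilon)\alpha(G)$. Proposition 7 turns it into an independent set at least this large. Take $\varepsilon=\eta/10$. □

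Three is the smallest possible number here, since for $m\le2$ every input is a median.

## 5 Conclusions

For the lattice metric, search space reduction leads to a polynomial-time algorithm with a guarantee on every ensemble. Contracting pairs and triples at the quota $1/\varphi^2$ and computing one minimum cut gives a partition whose sum of dissimilarities is at most $\varphi$ times the optimum. The trade-off among quotas, raised in [1], has an exact answer for this algorithm. A low quota loses in the contractions, a high quota loses in the final search, and the two losses are equal at the golden ratio.

Unlike the majority prune, our prunes may discard every exact median. Theorem 3 shows that, unless $\mathrm P=\mathrm{NP}$, this is unavoidable for any space that can be built and searched in polynomial time. The guarantee concerns objective (1) only. It does not prevent the consensus from having few clusters, and we have not evaluated the method on data.

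The factor $\varphi$ is optimal among the algorithms $A_q$. The best factor attainable in polynomial time remains open. Assuming $\mathrm P\ne\mathrm{NP}$, it is greater than 1 and at most $\varphi$.
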